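# Benson proper efficiency of multistage set-valued optimization in real linear spaces: the exact number of vector closures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study set-valued optimization problems with infinitely many stages in real linear spaces. The image cone is modelled by a sum of relatively solid convex cones, in which past and future are linked through subspaces of dimension at most $d$, where $d\ge1$. We prove that $d$ successive vector closures of such a sum give its bipolar, and that $d-1$ closures do not suffice in general. If the stages are finitely generated, one closure suffices for every finite $d$. For ordering cones of at most countable dimension, this gives necessary and sufficient conditions for scalarization, Lagrange multipliers and duality, with no solidness of the whole image cone and no constraint qualification. In particular, a program of an infinite horizon polyhedral economy with a fixed number of capital goods has strictly positive supporting prices if and only if it is Benson proper efficient against changes in finitely many periods. If the links have unbounded dimension, no fixed countable number of closures suffices.

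**Keywords:** set-valued maps, vector closure, Benson proper efficiency, infinite horizon optimization, Malinvaud prices

**MSC:** 90C29, 90C46, 90C48, 52A05

## 1 Introduction

A central purpose of proper efficiency [1–3] is to recognize, from the attainable outcomes alone, the solutions that are supported by strictly positive prices. Li [4] developed this theory for set-valued maps in topological spaces. Adán and Novo [5, 6] and Hernández et al. [7] carried it to real linear spaces by means of the vector closure. Liang and Wan [8] then treated scalarization, multipliers, saddle points and duality for relatively solid generalized cone subconvexlike maps, and named dynamic problems as a motivation. Further results on solid and relatively solid cones can be found in [9–11].

The hypotheses of [8] exclude basic dynamic models. The dual of the ordering cone is assumed to be solid, which forces the ordering cone to be finite dimensional (Remark 2.1). The image cone is assumed to be relatively solid, which can fail even for trivial problems with an infinite horizon (Example 3.1). A parallel difficulty is classical in capital theory. Malinvaud [12] obtained prices for efficient programs under an interiority condition called non-tightness, and McFadden [13] showed that prices may fail to exist without it. Other sufficient conditions are given in [14, 15].

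One can always express the existence of supporting functionals through the bipolar of the image cone, as in the closedness criteria for Farkas lemmas [16]. The problem is to compute the bipolar without already knowing those functionals. For a relatively solid convex cone, it is the vector closure. In general the vector closure is not idempotent, and Klee [17], following Nikodým, showed that its iteration can have any countable length. Cimprič et al. [18] asked what can be said about the termination of this iteration, and constructed cones needing any given finite number of steps. McCarthy et al. [19] proved a separation theorem under a countability hypothesis, for cones that are already vectorially closed.

In this paper we determine the number of steps for multistage problems. It is governed by the dimension $d$ of the state that links the past to the future. We call a solution Benson proper efficient of order $k$ if Benson's condition holds with $k$ vector closures. Order $0$ is efficiency, and order $1$ is the notion of [6–8]. For ordering cones of at most countable dimension, the least order that always guarantees a strictly positive supporting functional is as follows.

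| Stage cones | $d\le1$ | $2\le d<\infty$ | no bound on $d$ |
|---|---|---|---|
| relatively solid and convex | $1$ | $d$ | no countable ordinal |
| finitely generated | $0$ | $1$ | no countable ordinal |

The main result is the middle column. It shows that the usual algebraic definition of Benson proper efficiency is exact for infinite horizon linear problems with bounded state dimension, and it gives the precise correction needed for convex problems. The last column adapts the phenomenon of [17].

Section 2 collects the tools, and Section 3 introduces multistage maps. The closure theorems are proved in Section 4. Section 5 treats scalarization and the sharpness of the table. Sections 6 and 7 deal with multipliers, saddle points and duality.

## 2 Preliminaries

Let $V$, $Y$ and $Z$ be real linear spaces, and let $V^*$ be the algebraic dual of $V$. All cones contain $0$. The dimension of a set is that of its span, and finite dimensional subspaces carry their usual topology. For $K\subset V$, put $\operatorname{cone}(K)=\{\lambda k\mid \lambda\ge0,\ k\in K\}$ and

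$$K^+=\{p\in V^*\mid p\ge0\text{ on }K\},\qquad K^{++}=\{v\in V\mid p(v)\ge0,\ \forall p\in K^+\}.$$

The *bipolar* $K^{++}$ is contained in $\operatorname{span}(K)$. The space $Y$ is ordered by a nontrivial pointed convex cone $C$, and $C^{+i}$ is the set of functionals that are strictly positive on $C\setminus\{0\}$.

We write $\operatorname{icr}(K)$ for the algebraic interior of $K$ relative to its affine hull, and call $K$ *relatively solid* if $\operatorname{icr}(K)\ne\emptyset$. Nonempty finite dimensional convex sets are relatively solid. For a convex cone $K$ and $u\in K$,

$$u\in\operatorname{icr}(K)\iff\forall k\in K\ \exists\lambda>0:\ \lambda u-k\in K.\tag{2.1}$$

**Definition 2.1.** [5] *The vector closure of $K\subset V$ is*

$$\operatorname{vcl}(K)=\{v\in V\mid\exists h\in V,\ \exists\lambda_n\to0^+:\ v+\lambda_nh\in K,\ \forall n\}.$$

*The set $K$ is v-closed if $\operatorname{vcl}(K)=K$.*

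Put $\operatorname{vcl}^0(K)=K$ and $\operatorname{vcl}^{\alpha+1}(K)=\operatorname{vcl}(\operatorname{vcl}^\alpha(K))$, and take unions at limit ordinals. Since $K^{++}$ is v-closed, it contains every $\operatorname{vcl}^\alpha(K)$.

**Definition 2.2.** *A point $y\in B\subset Y$ is Benson proper minimal of order $\alpha$, written $y\in\operatorname{PMin}_\alpha(B,C)$, if*

$$\operatorname{vcl}^\alpha(\operatorname{cone}(B-y+C))\cap(-C)=\{0\}.$$

*We put $\operatorname{PMax}_\alpha(B,C)=\operatorname{PMin}_\alpha(B,-C)$.*

**Lemma 2.1.** *Let $K\subset V$ be a convex cone.*

*(i) The set $\operatorname{vcl}(K)$ is a convex cone. It is the union of the closures of the finite dimensional sections of $K$, and it consists of all $v$ for which some $h\in K$ satisfies $v+\varepsilon h\in K$ for every $\varepsilon>0$.*

*(ii) If $u\in\operatorname{icr}(K)$, then $\operatorname{vcl}(K)=K^{++}=\{v\mid v+\varepsilon u\in K,\ \forall\varepsilon>0\}$.*

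*(iii) Finite sums and linear images of relatively solid convex cones are relatively solid. If $K'$ is a convex cone and $K\subset K'\subset\operatorname{span}(K)$, then $\operatorname{icr}(K)\subset\operatorname{icr}(K')$.*

*(iv) A linear map $\Lambda$ satisfies $\Lambda(\operatorname{vcl}(B))\subset\operatorname{vcl}(\Lambda B)$ for every set $B$. If $\Lambda$ is onto, then $\Lambda^{-1}(\operatorname{vcl}(B'))=\operatorname{vcl}(\Lambda^{-1}B')$ for every set $B'$.*

Parts (i) and (ii) are contained in [18, Section 1]. Part (iii) follows from (2.1), and part (iv) from Definition 2.1.

**Lemma 2.2.** *Let $P$ be a finitely generated convex cone, $J$ a finite dimensional convex cone, and $g\in\operatorname{icr}(J)$. If $v\in\operatorname{vcl}(P+J)$, then $v+\varepsilon g\in P+J$ for every $\varepsilon>0$.*

*Proof.* Otherwise the polyhedron $v+\varepsilon g-P$ misses $\operatorname{icr}(J)$ for some $\varepsilon>0$. By the polyhedral separation theorem [20, Theorem 20.2], there are a linear functional $p$ and a number $\beta$ such that $p\le\beta$ on this polyhedron, $p\ge\beta$ on $J$, and $p$ is not identically $\beta$ on $J$. Since $P$ and $J$ are cones, $p\ge0$ on $P+J$ and $\beta\le0$. Hence

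$$0\le p(v)+\varepsilon p(g)\le\beta\le0.$$

So $\beta=p(g)=0$. By (2.1), $p$ vanishes on $J$, a contradiction. ∎

Part (i) of the next lemma is [19, Theorem 2.4] in the language of cones. Part (ii) uses the familiar device of summing a sequence of functionals.

**Lemma 2.3.** *Let $K$ be a v-closed convex cone which is a countable union of relatively solid convex cones.*

*(i) $K=K^{++}$.*

*(ii) If $C\subset K$ is a convex cone of at most countable dimension and $K\cap(-C)=\{0\}$, then $K^+\cap C^{+i}\neq\emptyset$.*

*Proof.* By (2.1), there are $u_1,u_2,\ldots\in K$ such that every $k\in K$ satisfies $\lambda u_j-k\in K$ for some $j$ and $\lambda>0$.

(i) Let $v\notin K$ and $U=\operatorname{span}\{v,u_1,u_2,\dots\}$. In a space of at most countable dimension, a set whose finite dimensional sections are closed is closed in the finest locally convex topology [18, Section 1]. Hence some $p\in U^*$ is nonnegative on $K\cap U$ and has $p(v)<0$. Since $U+\operatorname{span}(K)=U+K$, the M. Riesz extension theorem extends $p$ to this subspace so that $p\ge0$ on $K$. Any further linear extension shows that $v\notin K^{++}$.

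(ii) By (i), the sets $\{p>0\}$ with $p\in K^+$ cover $C\setminus\{0\}$. Applying the Lindelöf property in countably many finite dimensional subspaces, we obtain a subcover given by a sequence $(p_n)$. Choose $\lambda_n>0$ with $\lambda_np_n(u_j)\le2^{-n}$ for $j\le n$. Then $\sum_n\lambda_np_n$ converges on $K$, hence on $\operatorname{span}(K)$. Any linear extension of the sum lies in $K^+\cap C^{+i}$. ∎

**Remark 2.1.** *The hypothesis of [8] that $C^+$ has an algebraic interior point $\varphi$ in $Y^*$ implies $\dim C<\infty$. Indeed, every $\psi\in Y^*$ then satisfies $\psi\le\mu\varphi$ on $C$ for some $\mu$. If $c_1,c_2,\ldots\in C$ were linearly independent, a functional with $\psi(c_n)=n(1+\varphi(c_n))$ would violate this.*

## 3 Multistage generalized cone subconvexlike set-valued maps

An infinite sum of cones will mean the set of finite sums of their elements.

**Definition 3.1.** *A multistage cone in $V$ is a sum $M=\sum_{t\ge0}M_t$ of relatively solid convex cones, called its stages. Put*

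$$P_t=\sum_{s<t}M_s,\qquad V_t=\operatorname{span}(P_t),\qquad V^t=\operatorname{span}\Big(\sum_{s\ge t}M_s\Big),\qquad E_t=V_t\cap V^t.$$

*We say that $M$ has width at most $d$ if $\dim E_t\le d$ for infinitely many $t$. We call $M$ polyhedral if every stage is finitely generated.*

Both properties refer to the given stages. The space $E_t$ is the link between past and future at time $t$. The stages themselves may be infinite dimensional.

Let $A$ be a nonempty set and $F:A\rightrightarrows Y$, and write $F(A)=\bigcup_{x\in A}F(x)$.

**Definition 3.2.** *The map $F$ is multistage generalized $C$-subconvexlike of width at most $d$ on $A$ if there is a multistage cone $M$ of width at most $d$ such that*

$$M\subset\operatorname{cone}(F(A)+C)\subset\operatorname{vcl}(M).\tag{3.1}$$

*We speak of the polyhedral case if this $M$ is polyhedral. The same terms are used with any convex cone in place of $C$.*

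In [8], $F$ is called relatively solid generalized $C$-subconvexlike if $\operatorname{icr}(C)\ne\emptyset$ and $\operatorname{cone}(F(A))+\operatorname{icr}(C)$ is convex and relatively solid.

**Proposition 3.1.** *If $F$ is relatively solid generalized $C$-subconvexlike and $0\in F(A)+C$, then $F$ satisfies Definition 3.2 with $d=0$.*

*Proof.* Let $M_0=\{0\}\cup(\operatorname{cone}(F(A))+\operatorname{icr}(C))$, and let $M_t=\{0\}$ for $t\ge1$. Then $M_0$ is a relatively solid convex cone and all $E_t$ are zero. The first inclusion in (3.1) follows from $C\subset F(A)+C$ and from $\lambda y+c=\lambda(y+c/\lambda)$ for $\lambda>0$. For the second, fix $c_0\in\operatorname{icr}(C)$ and note that $\operatorname{cone}(F(A)+C)+\varepsilon c_0\subset M_0$ for all $\varepsilon>0$. ∎

**Proposition 3.2.** *Let $B_t\subset Y$ be finite dimensional convex sets, let $\bar b_t\in B_t$, and let $C=\sum_tC_t$ with finite dimensional convex cones $C_t$. Let $A$ consist of the sequences $b\in\prod_tB_t$ that differ from $\bar b$ in finitely many places, and let $F(b)=\sum_t(b_t-\bar b_t)$. Then $\operatorname{cone}(F(A)+C)$ is the multistage cone with stages*

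$$M_t=\operatorname{cone}(B_t-\bar b_t)+C_t.$$

*It is polyhedral if all $B_t$ and $C_t$ are polyhedra.*

*Proof.* Each $M_t$ is a finite dimensional convex cone, finitely generated if $B_t$ and $C_t$ are polyhedra. Clearly $\operatorname{cone}(F(A)+C)\subset\sum_tM_t$. Conversely, take a finite sum $\sum_t\lambda_t(b_t-\bar b_t)$ with $\lambda_t\ge0$, and let $\lambda>\max_t\lambda_t$. The sum equals $\lambda F(b')$, where $b_t'=\bar b_t+(\lambda_t/\lambda)(b_t-\bar b_t)\in B_t$. ∎

**Example 3.1.** (Capital accumulation, cf. [12].) Let $Y=\bigoplus_{t\ge0}(U_t\oplus W_t)$. Here $U_t=\mathbb R^d$ represents the capital goods and $W_t=\mathbb R^{n_t}$ the perishable goods at date $t$. Let $C$ be the nonnegative orthant and $C_t=C\cap(U_t\oplus W_t)$. The technology of period $t$ is a convex set

$$B_t\subset U_t\oplus W_t\oplus U_{t+1}$$

of net input vectors. In Proposition 3.2, $F(b)$ is the loss of consumption caused by passing from the program $\bar b$ to $b$. Since $E_t\subset U_t$, the width is at most $d$.

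Here $\operatorname{icr}(C)=\emptyset$ and $C^+$ is not solid. The image cone need not be relatively solid either, since it equals $C$ when each $B_t$ is a singleton.

## 4 Iterated vector closures of multistage cones

In this section $M$ is a multistage cone. Put

$$\bar P_t=\operatorname{vcl}(P_t),\qquad N=\bigcup_t\bar P_t,\qquad\Gamma(s,t)=N\cap E_t\cap(V_s-\bar P_t)\quad(s\le t).$$

These are convex cones, $\Gamma(s,t)$ increases with $s$, and $M\subset N\subset\operatorname{vcl}(M)$. We shall use three consequences of Lemmas 2.1 and 2.3.

(a) Every convex cone between $P_t$ and $V_t$ is relatively solid, so its vector closure is v-closed. In particular, $\bar P_t$ is v-closed.

(b) A convex cone $K\subset\operatorname{span}(M)=\bigcup_sV_s$ satisfies $\operatorname{vcl}(K)=\bigcup_s\operatorname{vcl}(K\cap V_s)$. So $K$ is v-closed if $K\cap V_s$ is v-closed for infinitely many $s$.

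(c) Let $K$ be a v-closed convex cone with $M\subset K\subset M^{++}$. By (a), Lemma 2.3 applies to $K=\bigcup_t(K\cap V_t)$, and hence $K=M^{++}$.

The first lemma says that, from some date on, starting later opens no new directions in suitably chosen distant links.

**Lemma 4.1.** *Let $I$ be an infinite set of indices with $\dim E_t\le d$ for $t\in I$. There is $s_0$ such that, whenever $s_0\le s\le s'$, some $t\in I$ with $t\ge s'$ satisfies*

$$\emptyset\neq\operatorname{icr}(\Gamma(s,t))\subset\operatorname{icr}(\Gamma(s',t)).$$

*Proof.* The integer $f(s)=\limsup_{t\in I,\,t\to\infty}\dim\Gamma(s,t)$ is nondecreasing in $s$ and at most $d$. So it has a constant value $f$ for $s\ge s_0$. Let $s_0\le s\le s'$. Then $\dim\Gamma(s',t)\le f$ for all large $t\in I$, while $\dim\Gamma(s,t)=f$ for infinitely many $t\in I$. For a $t$ with both properties, the two cones have the same span. Now apply Lemma 2.1(iii). ∎

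The second lemma is a form of the usual recession argument for sums of cones [20, Section 9].

**Lemma 4.2.** *Let $\dim E_t<\infty$, let $J\subset V^t$ be a convex cone, and let $v\in V_t\cap\operatorname{vcl}(\bar P_t+J)$.*

*(i) $v\in\operatorname{vcl}(\bar P_t+E_t)$.*

*(ii) If $E_t\cap\operatorname{vcl}(J)\cap(-\bar P_t)=\{0\}$, then $v\in\bar P_t+(E_t\cap\operatorname{vcl}(J))$.*

*Proof.* There are $u,a_n\in\bar P_t$ and $h,j_n\in J$ with $v+(u+h)/n=a_n+j_n$ for all $n\ge1$. Hence

$$m_n:=j_n-h/n=v+u/n-a_n\in V^t\cap V_t=E_t,$$

which gives (i).

All these vectors lie in the finite dimensional space $E_t+\operatorname{span}\{v,u,h\}$, on which we fix a norm. Suppose that $\|m_n\|\to\infty$ along a subsequence. Then a cluster point $e$ of $m_n/\|m_n\|$ along it is a nonzero element of $E_t\cap\operatorname{vcl}(J)$, and $-e\in\bar P_t$. This is excluded in (ii). So $(m_n)$ has a cluster point $m$, and then $m\in E_t\cap\operatorname{vcl}(J)$ and $v-m\in\bar P_t$. ∎

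**Lemma 4.3.** *If $\dim E_t<\infty$ and $N\cap E_t$ is pointed, then $N\cap V_s\subset\bar P_t+\Gamma(s,t)$ for all $s\le t$.*

*Proof.* Let $v\in\bar P_n\cap V_s$ with $n>t$, and put $J=M_t+\dots+M_{n-1}$. Both $\operatorname{vcl}(J)$ and $\bar P_t$ lie in $N$, so Lemma 4.2(ii) applies. It gives $v=a+m$ with $a\in\bar P_t$ and $m\in N\cap E_t$. Since $m=v-a$, we have $m\in\Gamma(s,t)$. ∎

**Proposition 4.1.** *If $M$ has width at most $d$, where $1\le d<\infty$, then $\operatorname{vcl}^{d-1}(N)$ is v-closed.*

*Proof.* We use induction on $d$. Let $I=\{t\mid\dim E_t\le d\}$.

Let $d=1$ and $t\in I$. The cone $N\cap E_t$ is finitely generated, so it lies in $\bar P_r$ for some $r\ge t$. If it is pointed, Lemma 4.3 gives $N\cap V_t\subset\bar P_r$. Otherwise it equals $E_t$, and Lemma 4.2(i), with $J$ as in the proof of Lemma 4.3, gives

$$N\cap V_t\subset\operatorname{vcl}(\bar P_t+E_t)\subset\bar P_r.$$

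In both cases $N\cap V_t=\bar P_r\cap V_t$ is v-closed. By (b), $N$ is v-closed.

Now let $d\ge2$. Put $K=\operatorname{vcl}(N)$ and $H_t=K\cap(-K)\cap E_t$ for $t\in I$.

*Case 1: $H_t=\{0\}$ for infinitely many $t\in I$.* We show that $K$ itself is v-closed. Apply Lemma 4.1 to the set of these indices. Let $s\ge s_0$ and $v\in K\cap V_s$. By (b), $v\in\operatorname{vcl}(N\cap V_{s'})$ for some $s'\ge s$. Choose $t$ as in Lemma 4.1.

Since $H_t=\{0\}$, the cone $N\cap E_t$ is pointed, and Lemma 4.3 yields

$$v\in\operatorname{vcl}(\bar P_t+\Gamma(s',t)).$$

Both $\operatorname{vcl}(\Gamma(s',t))$ and $\bar P_t$ lie in $K$, so Lemma 4.2(ii) applies with $J=\Gamma(s',t)$. Thus $v=a+m$ with $a\in\bar P_t$ and $m\in\operatorname{vcl}(\Gamma(s',t))$.

Take $g\in\operatorname{icr}(\Gamma(s,t))$ and write $g=w-b$ with $w\in V_s$ and $b\in\bar P_t$. As $g\in\operatorname{icr}(\Gamma(s',t))$, Lemma 2.1(ii) gives, for every $\varepsilon>0$,

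$$v+\varepsilon w=(a+\varepsilon b)+(m+\varepsilon g)\in\bar P_t+\Gamma(s',t)\subset N.$$

Both $v$ and $w$ lie in $V_s$. Hence $K\cap V_s=\operatorname{vcl}(N\cap V_s)$, which is v-closed by (a). By (b), $K$ is v-closed, and so $\operatorname{vcl}^{d-1}(N)=K$.

*Case 2: $H_t\ne\{0\}$ for infinitely many $t\in I$.* Let $H=\sum_{t\in I}H_t$, a linear subspace contained in $K$, and let $\pi:V\to V/H$ be the quotient map. Then $\pi M$ is a multistage cone with stages $\pi M_t$.

Fix $t\in I$, and let $H^-$ and $H^+$ be the sums of the $H_s$ with $s\le t$ and $s>t$, respectively. Then $H^-\subset V_t$ and $H^+\subset V^t$. Suppose that $a\in V_t$, $b\in V^t$ and $a-b=l^-+l^+$ with $l^\pm\in H^\pm$. Then $a-l^-=b+l^+\in E_t$. Therefore

$$\pi V_t\cap\pi V^t=\pi E_t,\qquad H\cap V_t\subset H^-+E_t.\tag{4.1}$$

By the first relation, $\pi M$ has width at most $d-1$. Put

$$N'=\pi^{-1}\Big(\bigcup_t\operatorname{vcl}(\pi P_t)\Big).$$

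The induction hypothesis and Lemma 2.1(iv) show that $\operatorname{vcl}^{d-2}(N')$ is v-closed.

We claim that $N\subset N'\subset K$. The first inclusion follows from Lemma 2.1(iv). Let $v\in N'$. There are $t\in I$, $v'\in V_t$ and $u\in P_t$ such that $v-v'\in H$ and

$$v'+\varepsilon u\in P_t+(H\cap V_t),\qquad\forall\varepsilon>0.$$

By (4.1), $H\cap V_t$ has a finite basis $(l_i)$. Since $\pm l_i\in\operatorname{vcl}(N)$, there are $h_i^\pm\in N$ with $\pm l_i+\varepsilon h_i^\pm\in N$ for all $\varepsilon>0$. The sum $h$ of all the $h_i^\pm$ satisfies $(H\cap V_t)+\varepsilon h\subset N$ for all $\varepsilon>0$. Hence $v'+\varepsilon(u+h)\in N$. So $v'\in K$ and $v\in K+H=K$, which proves the claim.

Thus $\operatorname{vcl}^{d-2}(N')$ is a v-closed set that contains $N$ and is contained in $\operatorname{vcl}^{d-1}(N)$. It therefore equals $\operatorname{vcl}^{d-1}(N)$. ∎

**Remark 4.1.** *The passage to a quotient in Case 2 is in the spirit of facial reduction [21]. Here one step lowers the dimension of infinitely many links at once.*

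**Theorem 4.1.** *If $M$ is a multistage cone of width at most $d$, where $1\le d<\infty$, then*

$$\operatorname{vcl}^d(M)=M^{++}.$$

*Proof.* Since $M\subset N\subset\operatorname{vcl}(M)$, we have

$$M\subset\operatorname{vcl}^{d-1}(N)\subset\operatorname{vcl}^d(M)\subset M^{++}.$$

Now apply Proposition 4.1 and (c). ∎

**Theorem 4.2.** *Let $M$ be a polyhedral multistage cone of width at most $d<\infty$.*

*(i) $\operatorname{vcl}(M)=M^{++}$. If $d\le1$, then $M=M^{++}$.*

*(ii) For all sufficiently large $s$ and every $g\in\operatorname{icr}(M\cap E_s)$,*

$$M^{++}\cap V_s=\{v\in V_s\mid v+\varepsilon g\in M,\ \forall\varepsilon>0\}.$$

*Proof.* The cones $P_t$ are finitely generated, so $\bar P_t=P_t$ and $N=M$. The assertion for $d\le1$ follows from Proposition 4.1 and (c).

If $v\in M\cap V_s$ and $s\le t$, the part of $v$ contributed by the stages from $t$ on lies in $V_s-P_t\subset V_t$, and hence in $E_t$. Thus

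$$M\cap V_s\subset P_t+\Gamma(s,t).\tag{4.2}$$

Take $s_0$ from Lemma 4.1 with $I=\{t\mid\dim E_t\le d\}$. Let $s\ge s_0$ and $v\in\operatorname{vcl}(M)\cap V_s$. Choose $s'\ge s$ with $v\in\operatorname{vcl}(M\cap V_{s'})$, and then $t$ as in Lemma 4.1. Write an element of $\operatorname{icr}(\Gamma(s,t))$ as $w-b$, with $w\in V_s$ and $b\in P_t$. By (4.2) and Lemma 2.2,

$$v+\varepsilon(w-b)\in P_t+\Gamma(s',t)\subset M,\qquad\forall\varepsilon>0.$$

Adding $\varepsilon b$ gives $v+\varepsilon w\in M\cap V_s$. Hence

$$\operatorname{vcl}(M)\cap V_s=\operatorname{vcl}(M\cap V_s),\qquad s\ge s_0.\tag{4.3}$$

Now (a), (b) and (c) give (i). By (4.2), $M\cap V_s=P_s+(M\cap E_s)$. So (ii) follows from (i), (4.3) and Lemma 2.2. ∎

## 5 Scalarization

Consider the problem

$$\text{(UVP)}\qquad\operatorname{Min}F(x)\quad\text{s.t. }x\in A.$$

**Definition 5.1.** *Let $\bar x\in A$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a Benson proper efficient element of order $\alpha$ if $\bar y\in\operatorname{PMin}_\alpha(F(A),C)$. It is scalarizable if some $\varphi\in C^{+i}$ satisfies $\varphi(y)\ge\varphi(\bar y)$ for all $y\in F(A)$.*

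**Theorem 5.1.** *A scalarizable pair is Benson proper efficient of every order.*

*Proof.* The v-closed set $\{\varphi\ge0\}$ contains $\operatorname{cone}(F(A)-\bar y+C)$ and meets $-C$ only at $0$. ∎

**Theorem 5.2.** *Let $C$ have at most countable dimension, let $\bar y\in F(\bar x)$, and let $F-\bar y$ be multistage generalized $C$-subconvexlike of width at most $d<\infty$ on $A$. Put $k=\max\{d,1\}$, or $k=1$ in the polyhedral case. Then $(\bar x,\bar y)$ is scalarizable if and only if it is Benson proper efficient of order $k$. In the polyhedral case with $d\le1$, one may take $k=0$.*

*Proof.* Necessity is Theorem 5.1. By (3.1) and Theorems 4.1 and 4.2,

$$\operatorname{vcl}^k(\operatorname{cone}(F(A)-\bar y+C))=M^{++}.$$

This cone contains $C$ and $F(A)-\bar y$. If it meets $-C$ only at $0$, then (c) and Lemma 2.3(ii) give a functional $\varphi\in C^{+i}$ that is nonnegative on it. ∎

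**Remark 5.1.** *By Remark 2.1 and Proposition 3.1, Theorem 4.2 of [8] is contained in the case $d=0$, $\dim C<\infty$. The last assertion extends Isermann's theorem [22] to an infinite horizon with a one dimensional state.*

In Example 3.1, the pair $(\bar b,0)$ is scalarizable exactly when there are strictly positive prices $\varphi$ such that each $\bar b_t$ minimizes $\varphi$ on $B_t$, that is, maximizes profit in period $t$. We call these *supporting prices*. Let $\mathbf 1_s\in U_s$ consist of one unit of each capital good.

**Corollary 5.1.** *Consider Example 3.1 with $d\ge1$.*

*(i) The program $\bar b$ has supporting prices if and only if $(\bar b,0)$ is Benson proper efficient of order $d$.*

*(ii) If all $B_t$ are polyhedra, then supporting prices exist if and only if $(\bar b,0)$ is Benson proper efficient of order $1$. This is also equivalent to the following condition: for each coordinate unit vector $e$ and each date $s$, there is $R$ such that*

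$$b\in A,\quad\gamma,\delta>0,\quad F(b)\le_C\delta\mathbf 1_s-\gamma e\quad\Longrightarrow\quad\gamma\le R\delta.\tag{5.1}$$

*Proof.* Only the assertion about (5.1) does not follow directly from Theorem 5.2. Supporting prices give (5.1) with $R=\varphi(\mathbf 1_s)/\varphi(e)$.

If there are no supporting prices, then $M^{++}$ contains a nonzero element of $-C$. Since $C\subset M$, it contains $-e$ for some unit vector $e$. For large $s$, Theorem 4.2(ii) gives $g\in U_s$ with $-e+\varepsilon g\in M$ for all $\varepsilon>0$. A positive multiple of $\mathbf 1_s$ dominates $g$, so

$$-e+\varepsilon\mathbf 1_s\in M=\operatorname{cone}(F(A)+C),\qquad\forall\varepsilon>0.$$

Thus the premise of (5.1) holds with $\gamma/\delta=1/\varepsilon$ for every $\varepsilon>0$. ∎

**Remark 5.2.** *Condition (5.1) says that additional capital at any one date has a finite marginal return in each good. It is an infinite horizon counterpart of Geoffrion's bounded trade-offs [1] and Gale's finite steepness [23]. No uniformity in $e$ or $s$ is required, and non-tightness is not assumed.*

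We now show that the orders in Theorem 5.2 are the least possible.

**Theorem 5.3.** *For every $d\ge2$ there is a time-invariant instance of Example 3.1, with $d$ capital goods and one perishable good, in which some program is Benson proper efficient of order $d-1$ and has no supporting prices.*

*Proof.* Let $U_t$ have a basis $a_t,r_t^1,\dots,r_t^{d-1}$, let $W_t=\mathbb Rw_t$, and put $r_t^0=0$. For $1\le i\le d-1$ and $\lambda>0$, define

$$g_t^i(\lambda)=r_{t+1}^i-r_t^i+\lambda r_t^{i-1}+\lambda^{-1}w_t.$$

Let $\bar b_t=0$, and let $B_t$ be the convex cone with generators

$$w_t,\qquad r_t^i,\qquad a_t-r_t^i,\qquad a_t-2a_{t+1},\qquad g_t^i(\lambda).$$

As the coordinate unit vectors of the goods at date $t$, take

$$w_t,\qquad a_t,\qquad a_t+r_t^i\ \ (1\le i\le d-2),\qquad r_t^{d-1}.$$

They lie in $B_t$, so $\operatorname{cone}(F(A)+C)=M=\sum_tB_t$.

*There are no supporting prices.* Let $p\in M^+$. Then $0\le p(r_t^i)\le2^{-t}p(a_0)$. Suppose that $p(r_t^{i-1})=0$ for all $t$. Letting $\lambda\to\infty$ in $p(g_t^i(\lambda))\ge0$, we see that $p(r_t^i)$ is nondecreasing in $t$, and hence zero. By induction on $i$, the good $r_t^{d-1}$ has price zero.

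*The program has order $d-1$.* Let $Y_n$ be spanned by $U_0,\dots,U_n$ and $w_0,\dots,w_{n-1}$. For $0\le k\le d-2$, let $\Pi_n^k$ be the set of $p\in Y_n^*$ that are nonnegative on all generators lying in $Y_n$ and vanish on $r_t^i$ for $i\le k$ and $t\le n$. It contains the functional $q_n^k$ given by

$$q_n^k(a_t)=2^{n-t},\qquad q_n^k(w_t)=1,\qquad q_n^k(r_t^i)=\begin{cases}0,&i\le k,\\1,&i>k.\end{cases}$$

We prove by induction on $k$ that, for all $n$,

$$p(v)\ge0,\qquad\forall p\in\Pi_n^k,\ \forall v\in\operatorname{vcl}^k(M)\cap Y_n.\tag{5.2}$$

For $k=0$, extend $p$ by zero to the remaining vectors $a_t,r_t^i,w_t$. The extension is nonnegative on every generator except possibly the $g_n^i(\lambda)$. These cannot occur in a representation of $v\in M\cap Y_n$, because the coefficient of $w_n$ in $v$ is zero and no generator has a negative coefficient of $w_n$.

Assume (5.2) for some $k<d-2$. Let $p\in\Pi_n^{k+1}$ and $v\in\operatorname{vcl}^{k+1}(M)\cap Y_n$. For some $m>n$ we have $v\in\operatorname{vcl}(\operatorname{vcl}^k(M)\cap Y_m)$, so every element of $\Pi_m^k$ is nonnegative at $v$.

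Fix $\delta>0$. Extend $p$ to $Y_m$ by $p(w_n)=\mu>0$ and by zero on the other new vectors $a_t,r_t^i,w_t$. Since $p(r_n^i)=0$ for $i\le k+1$, the only generators in $Y_m$ at which $p$ can be negative are the $g_n^i(\lambda)$ with $i\ge k+2$. For these,

$$(p+\delta q_m^k)(g_n^i(\lambda))\ge-p(r_n^i)+\delta\lambda+\mu/\lambda\ge2\sqrt{\delta\mu}-p(r_n^i).$$

So $p+\delta q_m^k\in\Pi_m^k$ for large $\mu$. Hence $p(v)+\delta q_m^k(v)\ge0$. The value $p(v)$ does not depend on $\mu$, and letting $\delta\to0$ completes the induction.

Finally, let $v\in\operatorname{vcl}^{d-1}(M)$. Then $v\in\operatorname{vcl}(\operatorname{vcl}^{d-2}(M)\cap Y_m)$ for some $m$, and (5.2) gives $q_m^{d-2}(v)\ge0$. This functional is strictly positive on the coordinate unit vectors in $Y_m$, which form a basis of $Y_m$. Therefore $v\notin-C\setminus\{0\}$. ∎

**Example 5.1.** Order $0$ is not sufficient for convex problems of width $0$. For the unit disc in $\mathbb R^2$ and $C=\mathbb R^2_+$, the point $(-1,0)$ is minimal but not scalarizable.

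Order $0$ is not sufficient for polyhedral problems of width $2$ either. In Example 3.1, take two capital goods $a_t,r_t$ and no perishable goods. Let $\bar b_t=0$, and let $B_t$ be generated by

$$r_t,\qquad a_t-r_t,\qquad a_t-2a_{t+1},\qquad r_{t+1}-r_t.$$

The strictly positive prices $q(a_t)=2^{n-t}$, $q(r_t)=1$ are nonnegative on the first $n$ stages. Hence $M\cap(-C)=\{0\}$. As in the preceding proof, every $p\in M^+$ vanishes on all $r_t$.

The next result is a version, for Benson proper efficiency, of the transfinite examples in [17].

**Theorem 5.4.** *For every countable ordinal $\alpha$ there are a polyhedral multistage cone $M$, with no restriction on its width, and a ray $C\subset M$ such that $0\in\operatorname{PMin}_\alpha(M,C)$ and $M^+\cap C^{+i}=\emptyset$.*

*Proof.* Construct a countable rooted tree with ordinal labels $\rho$ as follows. The root $o$ has label $\alpha+1$. For every $\beta<\rho(\sigma)$, the node $\sigma$ has countably infinitely many children of label $\beta$. Enumerate all children of $\sigma$, if there are any, as $\sigma1,\sigma2,\dots$. Write $\tau\preceq\sigma$ if $\tau$ lies on the path from $o$ to $\sigma$, endpoints included.

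Let $Y$ have a basis consisting of two vectors $x_\sigma,y_\sigma$ for each node. Let $C=\mathbb R_+x_o$, and let $M$ be generated by $x_o$ and the vectors

$$g_{\sigma,j}=\frac1jy_\sigma-x_\sigma+\sum_{n\le j}x_{\sigma n},\qquad j\ge1,$$

where the sum is empty if $\rho(\sigma)=0$. Each of these countably many generators defines one stage.

If $p\in M^+$, induction on $\rho(\sigma)$, letting $j\to\infty$, gives $p(x_\sigma)\le0$ for all $\sigma$. Hence $M^+\cap C^{+i}=\emptyset$.

Define $p_\sigma\in Y^*$ by $p_\sigma(x_\tau)=1$ if $\tau\preceq\sigma$, by $p_\sigma(y_\tau)=n$ if $\tau n\preceq\sigma$, and by zero on the other basis vectors. It is nonnegative on all generators except the $g_{\sigma,j}$. Say that $v$ *avoids* $\sigma$ if its coefficients of $x_\tau$ and $y_\tau$ vanish whenever $\sigma\preceq\tau$.

We claim that $p_\sigma(v)\ge0$ whenever $\beta\le\rho(\sigma)$ and $v\in\operatorname{vcl}^\beta(M)$ avoids $\sigma$. For $\beta=0$, the coefficient of $y_\sigma$ shows that no $g_{\sigma,j}$ occurs in a representation of $v$. The limit step is immediate. For the step from $\beta$ to $\beta+1$, let $v+\varepsilon h\in\operatorname{vcl}^\beta(M)$ for all $\varepsilon>0$. The vector $h$ avoids some child $\sigma n$ of label $\beta$. Then $p_{\sigma n}(v+\varepsilon h)\ge0$ for all $\varepsilon>0$, and so $p_\sigma(v)=p_{\sigma n}(v)\ge0$.

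Take a child $\sigma$ of $o$ with label $\alpha$. The vector $-x_o$ avoids $\sigma$, and $p_\sigma(-x_o)=-1$. Hence $-x_o\notin\operatorname{vcl}^\alpha(M)$. ∎

## 6 Lagrange multiplier rules

Let $D\subset Z$ be any convex cone and $G:A\rightrightarrows Z$. Consider the problem

$$\text{(CVP)}\qquad\operatorname{Min}F(x)\quad\text{s.t. }x\in S:=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}.$$

Let $L^+(Z,Y)$ be the set of linear maps $T:Z\to Y$ with $T(D)\subset C$. Put $L(x,T)=F(x)+T(G(x))$ and $(F,G)(x)=F(x)\times G(x)$. A set in an argument of $L$ indicates a union. For $\bar x\in S$ and $\bar y\in F(\bar x)$, put

$$\Omega=\operatorname{cone}\big((F-\bar y,G)(A)+C\times D\big).$$

Condition (i) below is Benson's condition of order $k$ when the constraint may be perturbed along with the objective.

**Theorem 6.1.** *Let $C$ have at most countable dimension, $\bar x\in S$ and $\bar y\in F(\bar x)$. Let $(F-\bar y,G)$ be multistage generalized $C\times D$-subconvexlike of width at most $d<\infty$ on $A$. Put $k=\max\{d,1\}$, or $k=1$ in the polyhedral case. The following are equivalent:*

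*(i) $\operatorname{vcl}^k(\Omega)\cap((-C)\times\{0\})=\{0\}$;*

*(ii) there are $\varphi\in C^{+i}$ and $\psi\in D^+$ with $\varphi(y)+\psi(z)\ge\varphi(\bar y)$ for all $(y,z)\in(F,G)(A)$;*

*(iii) there is $T\in L^+(Z,Y)$ with $0\in T(G(\bar x)\cap(-D))$ and $\bar y\in\operatorname{PMin}_k(L(A,T),C)$.*

*Proof.* Fix $\bar z\in G(\bar x)\cap(-D)$. Its existence shows that $C\times D\subset\Omega$.

(i)⇒(ii). Let $M$ be as in Definition 3.2. By Theorems 4.1 and 4.2, $\operatorname{vcl}^k(\Omega)=M^{++}$. Lemma 2.3(ii), applied to $C\times\{0\}$, gives a functional $(\varphi,\psi)$ that is nonnegative on $\Omega$ and has $\varphi\in C^{+i}$. It satisfies (ii).

(ii)⇒(iii). Taking $(y,z)=(\bar y,\bar z)$ gives $\psi(\bar z)=0$. Choose $c\in C$ with $\varphi(c)=1$ and put $Tz=\psi(z)c$. Then $T\in L^+(Z,Y)$ and $T\bar z=0$. Moreover, $\bar y\in L(\bar x,T)$ minimizes $\varphi$ on $L(A,T)$. Now apply Theorem 5.1.

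(iii)⇒(i). The linear map $\Lambda(y,z)=y+Tz$ sends $\Omega$ into $\operatorname{cone}(L(A,T)-\bar y+C)$, and $\Lambda(-c,0)=-c$. So (i) follows from Lemma 2.1(iv). ∎

**Corollary 6.1.** *In Theorem 6.1, suppose also that the projection of $M$ onto $Z$ is a linear subspace. Then (i)–(iii) are equivalent to $\bar y\in\operatorname{PMin}_k(F(S),C)$.*

*Proof.* Let $Z_0$ be this subspace, and write $K[0]=\{y\mid(y,0)\in K\}$. Let $K$ be a convex cone with projection $Z_0$. Then $\operatorname{vcl}(K)$ also has projection $Z_0$. Suppose that $(h,z)\in K$ and $(y,0)+\varepsilon(h,z)\in K$ for all $\varepsilon>0$. Choosing $(h',-z)\in K$, we get $y+\varepsilon(h+h')\in K[0]$. Hence $\operatorname{vcl}(K)[0]\subset\operatorname{vcl}(K[0])$.

Applying this $k$ times gives

$$\operatorname{vcl}^k(\Omega)[0]=\operatorname{vcl}^k(M)[0]\subset\operatorname{vcl}^k(M[0])\subset\operatorname{vcl}^k(\Omega[0])\subset\operatorname{vcl}^k(\Omega)[0].$$

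Since $\Omega[0]=\operatorname{cone}(F(S)-\bar y+C)$, the conclusion follows. ∎

**Remark 6.1.** *Corollary 6.1 with $d=0$ contains Theorem 5.1 of [8]. Under its hypotheses (iii) and (iv), the projection of the cone $M$ from Proposition 3.1 contains the negative of one of its relative algebraic interior points. By (2.1), it is a subspace.*

**Example 6.1.** Let $Y=\mathbb R^p$, $Z=\bigoplus_tZ_t$ with $Z_t=\mathbb R^m$, and $D=\{0\}$. Let $A_t$ be convex sets, $f_t:A_t\to Y$ be $C$-convex maps, and $g_t:A_t\to Z_t\oplus Z_{t+1}$ be affine maps. For sequences $x$ that differ from $\bar x$ in finitely many places, put

$$F(x)=\sum_t\big(f_t(x_t)-f_t(\bar x_t)\big),\qquad G(x)=\sum_t\big(g_t(x_t)-g_t(\bar x_t)\big).$$

This includes control problems with $p$ convex criteria and linear dynamics in $\mathbb R^m$. Apply Proposition 3.2 to the convex sets $(f_t,g_t)(A_t)+C\times\{0\}$. Since $E_t\subset Y\times Z_t$, Theorem 6.1 holds with $k=p+m$, without any assumption of controllability. It holds with $k=1$ if $C$ and the $A_t$ are finite dimensional polyhedra and the $f_t$ are affine.

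## 7 Benson proper saddle points and duality

The following notions reduce to those of [8] when $k=1$. Put $\Phi_k(T)=\operatorname{PMin}_k(L(A,T),C)$ and consider

$$\text{(VD)}_k\qquad\operatorname{Max}\bigcup_{T\in L^+(Z,Y)}\Phi_k(T).$$

**Definition 7.1.** *A point $\bar y$ of this union is an efficient point of $\mathrm{(VD)}_k$ if no point of the union lies in $\bar y+(C\setminus\{0\})$. A pair $(\bar x,T)\in A\times L^+(Z,Y)$ is a Benson proper saddle point of order $k$ with value $\bar y$ if*

$$\bar y\in L(\bar x,T)\cap\Phi_k(T)\cap\operatorname{PMax}_k\big(L(\bar x,L^+(Z,Y)),C\big).$$

**Theorem 7.1.** *Under the hypotheses of Theorem 6.1, its conditions (i)–(iii) hold if and only if $\bar y$ is an efficient point of $\mathrm{(VD)}_k$. If also $G(\bar x)\subset-D$ and $\bar y\in\operatorname{PMax}_k(F(\bar x),C)$, they hold if and only if some $(\bar x,T)$ is a Benson proper saddle point of order $k$ with value $\bar y$.*

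*Proof.* Each of the two new conditions implies $\bar y\in\Phi_k(T)$ for some $T$. This is all that was used in the proof of (iii)⇒(i).

Conversely, assume (iii), so that $\bar y\in L(\bar x,T)\cap\Phi_k(T)$. Suppose that $y\in\Phi_k(T')$ and $y-\bar y\in C\setminus\{0\}$. For $\bar z\in G(\bar x)\cap(-D)$, the point $\bar y+T'\bar z\in L(A,T')$ lies in $y-(C\setminus\{0\})$. This contradicts the minimality of $y$. So $\bar y$ is efficient for $\mathrm{(VD)}_k$.

Under the additional hypotheses, $L(\bar x,L^+(Z,Y))-C\subset F(\bar x)-C$. This gives the maximality required of a saddle point. ∎

Theorem 4.2 also gives a solvability criterion for infinite banded linear systems, such as the dual constraints of a linear control problem. The bounds $R_n$ below need not be compatible for different $n$, so the criterion is not an instance of Tychonoff's theorem.

**Theorem 7.2.** *Fix $d<\infty$. Consider a system of inequalities $\sum_j\alpha_{ij}\xi_j\ge\beta_i$ divided into finite blocks, where block $t\ge0$ involves only $\xi_t,\dots,\xi_{t+d}$. The system has a solution if and only if, for each $n$, there is $R_n$ such that every finite subsystem has a solution with $\max_{j\le n}|\xi_j|\le R_n$.*

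*Proof.* Necessity is clear. Let $V$ have a basis $c,e_0,e_1,\dots$. Let $M_t$ be generated by $c$ and the vectors $\sum_j\alpha_{ij}e_j-\beta_ic$ of block $t$. Then $M$ is polyhedral and has width at most $d+1$.

If the system has no solution, every $p\in M^+$ has $p(c)=0$. By Theorem 4.2, $-c\in\operatorname{vcl}(M)$. So there are $n$ and $h\in\operatorname{span}\{c,e_0,\dots,e_n\}$ such that, for each $\varepsilon>0$, the vector $-c+\varepsilon h$ lies in some $P_t$.

Every solution $\xi$ of the first $t$ blocks defines $p\in P_t^+$ by $p(c)=1$ and $p(e_j)=\xi_j$. This functional satisfies $p(h)\ge1/\varepsilon$. Hence no bound $R_n$ exists. ∎

## 8 Conclusions

The bipolar of a multistage cone of width at most $d$, with $1\le d<\infty$, is reached by $d$ vector closures, and by one if the stages are finitely generated. Both bounds are optimal for $d\ge2$. For ordering cones of at most countable dimension, they give exact criteria for scalarization, multipliers and duality without relative solidness of the whole image cone. In the dynamic models, competing programs differ in finitely many periods. The transversality conditions needed for other comparisons are not addressed here.
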